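# Storage Capacity of Mode-Assisted Training of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-assisted training mixes the likelihood gradient of a restricted Boltzmann machine (RBM) with updates built from its ground state. How many patterns can it learn if hidden nodes are unlimited? Here, we show that mode updates charge a price for every hidden node in use, and that this price caps the number of patterns independently of the width. Let $n$ be the number of visible nodes and $\mu$ the relative strength of the mode updates. For random patterns, small $\mu$ and polynomially bounded weights, we locate two thresholds up to constant factors. The optimum of the training objective stores order $n\mu^{-8/7}$ patterns and no more. Beyond order $n\mu^{-4/3}$ patterns, all of its weights are exactly zero. The upper bounds extend to training runs with exact gradients, small steps and a small initialization. We also identify two changes to the update, either of which removes the cap.

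---

An RBM with $N+1$ hidden nodes can approximate any distribution on $N$ patterns [1]. Finding such a machine is hard, in part because the Markov chains that estimate the gradient mix slowly. Manukian, Pei, Bearden and Di Ventra [2] proposed *mode training*, in which the model average in the gradient is occasionally replaced by its value at the ground state. On small datasets they found nearly exact solutions, and they argued that arbitrary accuracy is available once the hidden layer is wide enough. The method has since been applied to deep Boltzmann machines [3] and to quantum state tomography [4].

We ask whether width is the only obstacle, or whether the mode update has a storage capacity *of its own*. We find that it does, and that the capacity is a nontrivial power of the strength of the mode updates.

The closest earlier idea is Welling's herding [5], which interprets ground-state updates as ascent on a zero-temperature likelihood. We borrow that interpretation. However, herding maximizes over the hidden layer in both terms of the update, whereas Ref. [2] averages in one and maximizes in the other. This mismatch is the source of the cap. Known capacity results for RBMs concern retrieval with prescribed weights [6,7], and earlier penalties on hidden nodes were added deliberately [8,9].

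The total weight needed to memorize random labels is known, up to logarithms, for ReLU networks [10]. The contraction argument used there, and for RBMs in Ref. [11], would suggest a capacity of $n\mu^{-2}$ in our setting. Assigning one hidden node to each pattern [1] achieves $n\mu^{-1}$. The true exponent lies strictly between these two, so both a sharper bound and a better construction are needed.

Section I recalls mode training. Section II identifies its objective and explains the exponents. Section III states the theorems, and Section IV discusses their scope. All proofs are in the appendices.

## I. Training RBMs with Mode Updates

We use spins $v\in\{\pm1\}^n$ and $h\in\{\pm1\}^m$, and write $\tilde v=(v,1)$. The vector $w_j\in\mathbb R^{n+1}$ collects the weights and the bias of hidden node $j$. With parameters $\theta=(a,w_1,\dots,w_m)$, the energy is
$$E(v,h)=-a\cdot v-\sum_j h_j\,w_j\cdot\tilde v .$$
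The visible marginal is $p(v)\propto e^{f(v)}$, where
$$f(v)=a\cdot v+\sum_j\psi(w_j\cdot\tilde v),\qquad \psi=\log\cosh .$$

The dataset consists of $N$ independent uniform patterns $\xi^1,\dots,\xi^N$, with empirical distribution $q$. We assume $n\le N\le n^3$ and call $\alpha=N/n$ the *load*. With $u$ the uniform distribution, we measure what has been learned by the *gain*
$$G(\theta)=\mathrm{KL}(q\|u)-\mathrm{KL}(q\|p)=\langle f\rangle_q-\log\langle e^f\rangle_u\le n\log2 .$$

At each iteration, mode training takes a gradient step $\eta\nabla G$ with probability $1-P$. With probability $P$, it finds a ground state $(v^*,h^*)$ and applies
$$\Delta W_{ij}=\eta\gamma\left[\langle v_ih_j\rangle_{q(v)p(h|v)}-v_i^*h_j^*\right],\tag{1}$$
and likewise for the biases. We grant the method exact gradients and exact ground states. We first hold $P$ and $\gamma$ fixed, and return to schedules in Sec. III.

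## II. The Price of a Hidden Node

### A. The Objective of Mode Training

Denote minus the ground state energy by
$$M(\theta)=\max_v\Big[a\cdot v+\sum_j|w_j\cdot\tilde v|\Big],$$
and define the *mode penalty*
$$D(\theta)=M(\theta)-\langle f\rangle_q .$$
Since $M\ge\|a\|_1$ and $0\le\psi(x)\le|x|$, we have $|f|\le M$ and $0\le D\le2M$.

The data term in Eq. (1) is the gradient of $\langle f\rangle_q$, and the ground-state term is a subgradient of the convex function $M$. The mode update is therefore a subgradient step that descends $D$. Although it is off-gradient for the likelihood, the full algorithm is stochastic subgradient ascent on
$$S_\mu=G-\mu D,\qquad \mu=\frac{P\gamma}{1-P}.\tag{2}$$
The blank machine $\theta=0$ has $S_\mu=0$. Appending hidden nodes with $w_j=0$ changes none of $G$, $M$ and $D$.

### B. Origin of the Exponents

Each node contributes at least the data average of $|x|-\psi(x)$ to $D$, where $x$ is its field. This function is linear in $|x|$ near zero and saturates at $\log2$. Hence $D$ controls the effective number of hidden nodes,
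$$K(\theta)=\sum_j\min(|w_j|,1).$$

The following heuristic, which the appendices make rigorous, predicts both thresholds. A node of small norm $s$ costs about $\mu s$. The term of order $\ell$ in the Taylor series of $\psi$ can exploit a sampling fluctuation of size $\alpha^{-1/2}$, and so earns $s^\ell\alpha^{-1/2}$. With only $n+1$ parameters, the node cannot earn much more than $n/N=1/\alpha$. Its best return is thus at $s=\alpha^{-1/(2\ell)}$, and it pays for itself when
$$\alpha^{-(2\ell-1)/(2\ell)}\gtrsim\mu .$$

For $\ell=2$ this reads $\alpha\lesssim\mu^{-4/3}$. However, all quadratic terms together have only $O(n^2)$ degrees of freedom, which is too few to store the data. Storage must use $\ell=4$, which gives $\alpha\lesssim\mu^{-8/7}$.

### C. Importance of the Hidden Layer

Ref. [2] justifies using the joint mode by its agreement with the mode of $p(v)$. Agreement does not make the two updates equivalent. An update that uses the marginal mode, with the hidden layer averaged, descends
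$$D^{\rm marg}=\max_vf(v)-\langle f\rangle_q .$$
Even when the modes coincide,
$$D-D^{\rm marg}=\log\big[2^m\max_hp(h|v^*)\big].$$
This difference is largest when the hidden nodes are certain, which is the regime in which the modes agree best.

Alternatively, one can maximize over $h$ in the data term, as in Refs. [3,5]. This gives
$$D^{\rm herd}=M-\big\langle\max_h[-E(v,h)]\big\rangle_q .$$
Appendix E shows that neither $D^{\rm marg}$ nor $D^{\rm herd}$ limits the capacity. The second change only replaces $\tanh$ by its sign in the data term of Eq. (1).

## III. Results

Fix $B\ge1$, let $\Theta_B$ be the set of machines with $\|\theta\|_\infty\le B$, and put $L=\log(nB)$. Polynomially many bounded updates give $L=O(\log n)$. Below, $c$ and $C$ are positive absolute constants, and a subscript $\varepsilon$ marks dependence on $\varepsilon$. "With high probability" means with probability tending to one as $n\to\infty$.

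**Theorem 1 (Capacity).** *Fix $\varepsilon\in(0,1)$ and let $n^{-4/3}\le\mu\le L^{-7}$. With high probability, the following hold for every $m$ and every maximizer of $S_\mu$ among machines in $\Theta_B$ with $m$ hidden nodes.*

1. *If $\alpha\le c_\varepsilon\mu^{-8/7}$ and $m\ge C_\varepsilon N$, then $\mathrm{KL}(q\|p)\le\varepsilon n$.*
2. *If $\alpha\ge C\mu^{-8/7}$, then $G\le CnL/\alpha=o(n)$. If also $\alpha\le c\mu^{-4/3}$ and $m\ge n$, then $G\ge cn/\alpha$.*
3. *If $\alpha\ge C\mu^{-4/3}$, then $\theta=0$.*

Thus, increasing the load by a constant factor takes the gain from nearly its maximum to a vanishing fraction of it. In the intermediate phase, the gain is within a factor $O(L)$ of what one obtains by copying pair correlations.

Small $\mu$ is the natural regime. Ref. [2] takes $P\le0.1$ and $\gamma=M/d$, where
$$d=(n+1)(m+1).$$
An energy of order one per hidden node then gives $\mu$ of order $1/n$. For $L^{-7}<\mu\le1$, the same proof gives $G\le CnL/\alpha$ in part 2 and $\theta=0$ in part 3 after adding $CL/\mu$ to their thresholds.

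The obstruction also applies when training does not reach a maximizer.

**Theorem 2 (Training).** *Let $\mu$ be as in Theorem 1, $\gamma\le1$ and $\alpha\ge C\mu^{-8/7}$. Run mode training from $\theta_0$ with deterministic steps $\eta_1,\dots,\eta_T$. Suppose that $\rho=(\sum_t\eta_t^2)^{1/2}\le1/(2n+2)$ and $B\ge\|\theta_0\|_\infty+2\sum_t\eta_t$. With high probability over the data, the average over the choice of updates obeys*
$$\mathbb E\,G(\theta_T)\le-S_\mu(\theta_0)+10d\rho+CnL/\alpha .$$
*The last term can be dropped if $\alpha\ge C\mu^{-4/3}$.*

For any total training time $\sum_t\eta_t$, the first two terms vanish as the initial weights and the step size tend to zero. Schedules are simplest to treat in continuous time.

**Theorem 3 (Schedules).** *Let $\alpha\ge C$. With high probability, the following holds for every absolutely continuous solution of $\dot\theta\in\nabla G-\mu(t)\,\partial D$ in $\Theta_B$ with $M(\theta(0))\le n$ and $\mu(t)\ge0$ nondecreasing:*
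$$G(\theta(t))\le Cn\,\big(\alpha^{-7/8}+L/\alpha\big)\,\Lambda .$$
*One may take $\Lambda=1/\mu(0)$ if $0<\mu(0)\le1$. One may take $\Lambda=\sqrt{m/P_0}$ if $\mu(t)\ge P_0M(\theta(t))/d$ throughout, for some $P_0\in(0,1]$.*

The first choice covers the sigmoid schedule for $P$ in Ref. [2], at fixed $\gamma$. The second covers its adaptive rate $\gamma=M/d$ as long as $M$ does not decrease, and at all times if $\gamma$ is computed from the largest $M$ seen so far. For fixed $P_0$ and polynomial $B$, the $N+1$ hidden nodes that guarantee representability then yield a gain of only $o(n)$ once $N\gg n^{7/3}$.

## IV. Conclusions

We have shown that mode training optimizes a penalized likelihood whose capacity is set by the strength of the mode updates, however wide the machine. This is consistent with the nearly exact fits of Ref. [2], which have fewer than two patterns per visible node.

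Our lower bounds concern the optimum of the objective, and we do not prove that training finds it. The results on trajectories do not cover biased gradient estimates such as contrastive divergence, large initial weights, or an adaptive rate that oscillates. It would be interesting to treat these cases, and to remove the logarithmic dependence on $B$.

---

## Appendix A: Probabilistic Tools

Throughout, $n$ is sufficiently large, and $1\le\alpha\le n^2$. We use the following published results.

* **Bernstein's inequality** [12]. Suppose $\mathbb E|Y|^p\le p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. The mean of $k$ independent copies of $Y$ is within $C(\sigma\sqrt{x/k}+bx/k)$ of $\mathbb EY$, except with probability $2e^{-x}$.
* **Gaussian concentration** [12]. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2b^2}$.
* **Sample covariance** [13]. Take $k\ge n$ independent standard Gaussian or uniform sign vectors in dimension at most $n$. With high probability, their second-moment matrix is within $C\sqrt{n/k}$ of the identity in operator norm.
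* **Half-spaces** [13]. With high probability, $|q(H)-u(H)|\le C\alpha^{-1/2}$ for all affine half-spaces $H$.
* **Csiszár's inequality** [14]. For a fixed closed convex set $\mathcal C$ of distributions, $\Pr(q\in\mathcal C)\le\exp[-N\inf_{r\in\mathcal C}\mathrm{KL}(r\|u)]$.

## Appendix B: Bounding the Gain by the Penalty

### 1. Counting Hidden Nodes

**Lemma B.1.** *If $\alpha\ge C$, then with high probability $K\le CD$ for all machines.*

*Proof.* Bounding the maximum in $M$ from below by the data average gives
$$D\ge\sum_j\big\langle|w_j\cdot\tilde v|-\psi(w_j\cdot\tilde v)\big\rangle_q\ge c\sum_j\big\langle\min(|w_j\cdot\tilde v|,1)\big\rangle_q .$$
The second inequality holds because $x-\psi(x)$ is increasing and concave on $[0,\infty)$ and vanishes at zero.

Under $u$, the variable $w\cdot\tilde v$ has second moment $|w|^2$ and fourth moment at most $3|w|^4$. By the Paley–Zygmund inequality, $u(|w\cdot\tilde v|\ge|w|/2)\ge3/16$. For $w\ne0$ this event is a disjoint union of two half-spaces. Its $q$-probability is therefore at least $1/8$, simultaneously for all $w$. ∎

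### 2. Pseudo-Uniform Distributions

We next record how little a single weak node can distinguish $q$ from $u$. Let $g_2=\psi$ and $g_4(x)=\psi(x)-x^2/2$. For $\ell\in\{2,4\}$,
$$|g_\ell'(x)|\le\min(|x|,|x|^{\ell-1}).\tag{B1}$$
Write $g_{\ell,w}(v)=g_\ell(w\cdot\tilde v)$ and $e_\ell(s)=s^\ell\alpha^{-1/2}+s/\alpha$.

**Definition B.2.** *Let $\mathcal R$ be the set of distributions $r$ on $\{\pm1\}^n$ such that $\max_i|\langle v_i\rangle_r|\le2\sqrt{(\log n)/N}$ and*
$$\big|\langle g_{\ell,w}-g_{\ell,w'}\rangle_r-\langle g_{\ell,w}-g_{\ell,w'}\rangle_u\big|\le C_0\sqrt\delta\;e_\ell(s)\tag{B2}$$
*whenever $\ell\in\{2,4\}$, $|w|,|w'|\le s\le2$, and $|w-w'|\le\delta s$ with $0<\delta\le1$.*

The set $\mathcal R$ is deterministic, compact and convex, and it contains $u$.

**Lemma B.3.** *For a suitable absolute constant $C_0$, we have $q\in\mathcal R$ with high probability.*

*Proof.* The condition on $\langle v_i\rangle_q$ follows from Hoeffding's inequality. Put $Y=g_{\ell,w}-g_{\ell,w'}$. If $s\le n^{-4}$, then $2|Y|\le2(n+1)\delta s^2\le\delta s/\alpha$, so Eq. (B2) is automatic. It remains to treat $O(\log n)$ dyadic values of $s$.

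Fix one of them, and let $V=|w\cdot\tilde v|+|w'\cdot\tilde v|$. By Eq. (B1), for $p\ge2$,
$$|Y|^p\le|(w-w')\cdot\tilde v|^p\,V^{2(\ell-1)+p-2}.$$
The Cauchy–Schwarz and Khintchine inequalities give
$$\langle|Y|^p\rangle_u\le p!\,C^p(\delta s^\ell)^2(\delta s^2)^{p-2}.$$
This estimate also holds for $1<\delta\le2$. Set $X_w=\langle g_{\ell,w}\rangle_q-\langle g_{\ell,w}\rangle_u$.

For each $i\ge1$, take a $2^{-i}s$-net of the ball of radius $s$ with at most $(3\cdot2^i)^{n+1}$ points. Apply Bernstein's inequality with $x=Cni$ to every pair from nets $i$ and $i+1$. Except with total probability $e^{-n}$, all these pairs satisfy
$$|X_w-X_{w'}|\le Ci\,\frac{|w-w'|}{s}\,e_\ell(s).$$
For general $w,w'$, telescope both along their nearest net points, starting at the least $i_0\ge1$ with $2^{-i_0}\le\delta$. This gives
$$|X_w-X_{w'}|\le C\sum_{i\ge i_0}i2^{-i}e_\ell(s)\le C\sqrt\delta\,e_\ell(s).$$
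A union bound over $s$ and $\ell$ completes the proof. ∎

Weak nodes have little effect on averages over $\mathcal R$, but they may still have a large effect on the partition function. We avoid this difficulty by restricting the Gibbs variational principle to $\mathcal R$.

**Definition B.4.** *For a function $F$ on $\{\pm1\}^n$, let*
$$\Gamma(F)=\max_{r\in\mathcal R}\big[\langle F\rangle_r-\mathrm{KL}(r\|u)\big],\qquad \widehat G(F)=\langle F\rangle_q-\Gamma(F),$$
$$\|F\|_{\mathcal R}=\max_{r,r'\in\mathcal R}\big|\langle F\rangle_r-\langle F\rangle_{r'}\big| .$$

**Lemma B.5.** *The restricted gain $\widehat G$ has three properties.*

1. *$G(\theta)\le\widehat G(f)$ and $\widehat G(0)=0$.*
2. *If $q\in\mathcal R$, then $\widehat G(F)\le\widehat G(F')+\|F-F'\|_{\mathcal R}$.*
3. *For fixed $F$ and $x>0$, we have $\Pr[q\in\mathcal R,\ \widehat G(F)\ge x]\le e^{-Nx}$.*

*Proof.* The maximum over all distributions is $\log\langle e^F\rangle_u$, and $u\in\mathcal R$. This proves the first claim. For the second, use the maximizer of $\Gamma(F')$ as a trial distribution in $\Gamma(F)$.

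The event in the third claim says that $q$ lies in the closed convex set $\{r\in\mathcal R:\langle F\rangle_r\ge\Gamma(F)+x\}$. By the definition of $\Gamma$, every member of this set has $\mathrm{KL}(r\|u)\ge x$. Csiszár's inequality applies. ∎

### 3. Encoding a Machine

We now take a union bound weighted by description length, in the manner of Ref. [15].

**Proposition B.6.** *If $\alpha\ge C$, then with high probability every machine in $\Theta_B$, of any width, satisfies*
$$G\le C\big(\alpha^{-7/8}+L/\alpha\big)D+CnL/\alpha,\tag{B3}$$
$$G\le C\Big(\alpha^{-3/4}+L/\alpha+\sqrt{(\log n)/N}\Big)D.\tag{B4}$$

*Proof.* Work on the events of Lemmas B.1 and B.3. Fix $\ell\in\{2,4\}$, and set
$$\tau=\alpha^{-1/(2\ell)},\qquad\kappa_\ell=\frac1{\tau\alpha}.$$
Then $\tau^\ell\alpha^{-1/2}=1/\alpha$, $\kappa_2=\alpha^{-3/4}$ and $\kappa_4=\alpha^{-7/8}$.

We replace each $g_{\ell,w}$ either by zero or by a function from a fixed finite list. We call the functions in this list *letters*, and assign each a length. Errors are measured in $\|\cdot\|_{\mathcal R}\le2\|\cdot\|_\infty$.

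* **Small nodes, $|w|\le\tau$.** Use zero. By Eq. (B2), the error is at most $2C_0e_\ell(|w|)\le C\kappa_\ell|w|$.
* **Medium nodes, $\tau<|w|\le1$.** Choose $i\ge1$ such that $s=2^i\tau$ satisfies $s/2<|w|\le s$. Round $w$ to a $\delta s$-net of the ball of radius $s$, with $\delta=2^{-2\ell i}$. The net has $e^{O(ni)}$ points, and we give its letters length $Cni$. By Eq. (B2), the error is at most $C/\alpha$. Both the error and the length divided by $N$ are at most $Ci/\alpha\le C\kappa_\ell|w|$.
* **Large nodes, $|w|>1$.** Round the entries toward zero on a grid of mesh $(nB)^{-5}$. There are $e^{O(nL)}$ outcomes, and we give them length $CnL$. By Eq. (B1), the error is at most $2(n+1)^2B(nB)^{-5}\le1/\alpha$.

Summing over nodes, the total error plus the total length divided by $N$ is at most $C(\kappa_\ell+L/\alpha)K$.

We add two more kinds of letters, with coefficients on the same grid. Linear forms with coefficients bounded by $B$ have length $CnL$. Polynomials of degree at most two with coefficients bounded by $(nB)^5$ have length $Cn^2L$. In both cases, rounding causes an error of at most $1/\alpha$.

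If the constants in the lengths are large enough, then $\sum e^{-\rm length}\le e^{-n}$, where the sum runs over all letters. The corresponding sum over nonempty finite sequences of letters is at most $2e^{-n}$. By Lemma B.5(3), with high probability every sum $F$ of letters satisfies
$$\widehat G(F)\le\mathrm{length}(F)/N .$$
This also holds for the empty sum. By the first two parts of Lemma B.5, the gain of any machine is at most the error of its encoding plus its length divided by $N$.

To prove Eq. (B3), we may assume $K\le N$, since otherwise $G\le n\le K/\alpha\le CD/\alpha$. Write
$$f=Q+\sum_jg_{4,w_j},\qquad Q(v)=a\cdot v+\tfrac12\sum_j(w_j\cdot\tilde v)^2 .$$
The coefficients of $Q$ are at most $B+(n+1)B^2K\le(nB)^5$, so one letter encodes it. Hence $G\le C(\kappa_4+L/\alpha)K+CnL/\alpha$, and Lemma B.1 gives Eq. (B3).

To prove Eq. (B4), write $f=a\cdot v+\sum_jg_{2,w_j}$. If $K\ge1$, encode $a\cdot v$ by one letter, at a cost of $CL/\alpha\le CKL/\alpha$.

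If $K<1$, replace $a\cdot v$ by zero, with error at most $4\|a\|_1\sqrt{(\log n)/N}$. In this case all $|w_j|<1$, so Eq. (B2) gives $\sum_j\langle g_{2,w_j}\rangle_q\le CK$. Also, $\langle a\cdot v\rangle_q\le\|a\|_1/2$ and $M\ge\|a\|_1$. Therefore $\|a\|_1\le2D+CK\le CD$, and Eq. (B4) follows. ∎

## Appendix C: Attaining the Bounds

### 1. Pair Correlations

**Proposition C.1.** *If $\alpha\ge C$, then with high probability some machine in $\Theta_1$ with $n$ hidden nodes has $G\ge cn/\alpha$ and $M\le Cn\alpha^{-1/4}$.*

*Proof.* Let $\Delta=\langle vv^T\rangle_q-I$. With high probability, $\|\Delta\|\le\lambda:=C\alpha^{-1/2}$. The diagonal of $\Delta$ vanishes. The entries above it are pairwise independent, with second moment $1/N$ and fourth moment at most $3/N^2$. Chebyshev's inequality then gives $\|\Delta\|_F^2\ge n/(2\alpha)$ with high probability.

Take zero biases and the weight matrix $W=[c_0(\Delta+\lambda I)]^{1/2}$, where $c_0$ is a small constant. Then $\|W\|^2\le2c_0\lambda\le1/2$ and $M\le n\|W\|\le Cn\alpha^{-1/4}$.

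Let $\zeta$ be a standard Gaussian vector. Using $\psi(x)\le x^2/2$ twice,
$$\langle e^f\rangle_u\le\big\langle e^{|Wv|^2/2}\big\rangle_u=\mathbb E\prod_i\cosh\big((W\zeta)_i\big)\le\det(I-W^2)^{-1/2}.$$
Thus $\log\langle e^f\rangle_u\le\frac12\operatorname{tr}W^2+\frac n2\|W\|^4$. On the other hand,
$$\langle f\rangle_q=\tfrac12\operatorname{tr}W^2+\tfrac{c_0}2\|\Delta\|_F^2+\sum_j\langle g_{4,w_j}\rangle_q .$$
Since $g_4(x)\ge-x^4/12$, Lemma B.3 bounds each summand from below by $-|w_j|^4/4-C_0e_4(|w_j|)$. As $|w_j|\le\|W\|$, we obtain
$$G\ge\frac n\alpha\Big(\frac{c_0}4-Cc_0^2-C\alpha^{-1/4}\Big).$$
Choose $c_0$ small, and then $\alpha$ large. ∎

### 2. Storage in Four-Spin Interactions

The next construction uses a small part of the visible layer as an address, and stores the rest of each pattern in the quartic terms of weak nodes. Their much larger quadratic terms are made to cancel exactly. The building block, a linear form multiplied by a gate, plays the role of the derivative neuron of Ref. [10].

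**Proposition C.2.** *Fix $\varepsilon\in(0,1)$ and let $\alpha\le c_\varepsilon n^2$. With high probability, some machine in $\Theta_1$ with at most $C_\varepsilon N$ hidden nodes has*
$$G\ge n\log2-\varepsilon n,\qquad M\le C_\varepsilon n\alpha^{7/8}.$$

*Proof.* We choose four constants, depending only on $\varepsilon$. First $\beta\ge1$ is taken large, then $\delta,t\in(0,\frac12)$ small, and finally an integer $A$ large. The constants $C$ below do not depend on them.

*Step 1: The machine.* Split $v=(x,y)$, where $x$ has $n_x=\lceil\delta n\rceil$ spins and $y$ has $n_y=n-n_x$ spins. Let $k=AN$. Choose $k$ distinct triples of coordinates of $x$, which is possible for small $c_\varepsilon$. Let $\chi_j(x)=x_{j_1}x_{j_2}x_{j_3}$ be the product over triple $j$, and let $\chi(x)\in\{\pm1\}^k$ be the vector of these products.

Let $Z$ be an $n_y\times k$ standard Gaussian matrix, and put $\bar Z=(ZZ^T/k)^{-1/2}Z$. Let $z_j$ be column $j$ of $t\bar Z/\sqrt{n_y}$, and set $T_j(v)=\chi_j(x)\,z_j\cdot y$. Since $\bar Z\bar Z^T=kI$,
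$$\sum_jT_j(v)^2=t^2k\quad\text{for every }v.\tag{C1}$$

Use no biases. For each $j$, include four hidden nodes, with fields
$$s\,(z_j\cdot y+\sigma_1x_{j_1}+\sigma_2x_{j_2}+\sigma_3x_{j_3}),\qquad\sigma\in\{\pm1\}^3,\quad\sigma_1\sigma_2\sigma_3=-1 .$$
The sum $\sum_i\sigma_ix_{j_i}$ equals $-3\chi_j$ for one of these nodes and $\chi_j$ for the other three. Because $\psi$ is even,
$$f=\sum_j\Phi(T_j),\qquad\Phi(T)=\psi\big(s(T-3)\big)+3\psi\big(s(T+1)\big).$$

We have $\Phi'(0)=s(3\tanh s-\tanh3s)=8s^4+O(s^6)$. For large $A$, we can therefore choose a small $s>0$ with
$$\Phi'(0)=\frac\beta t\sqrt{\frac{n_y}k},\qquad s^4\le\frac\beta t\sqrt{\frac nk}.\tag{C2}$$
With high probability, all columns of $Z$ have norm at most $2\sqrt{n_y}$, and
$$\|(ZZ^T/k)^{-1/2}-I\|\le CA^{-1/2}.\tag{C3}$$
All weights are then at most $Cs\le1$. By Eqs. (C1) and (C2),
$$M\le s\max_v\sum_j(4|T_j|+6)\le10ks\le C_\varepsilon n\alpha^{7/8}.$$

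*Step 2: The nonlinear part is nearly constant.* Write
$$\Phi(T)=\Phi(0)+\Phi'(0)T+2s^2T^2-R(T).$$
Then $R(0)=R'(0)=0$, and
$$R''(T)=s^2\big[\tanh^2(s(T-3))+3\tanh^2(s(T+1))\big]\le\min\{4s^2,\ s^4(4T^2+12)\}.$$
So $R$ is convex and $0\le R\le2s^2T^2$. Both $R$ and $TR'$ are at most $Cs^4(T^2+T^4)$.

Fix $v$. By rotational invariance, $(T_j(v))_j$ has the law of $t\sqrt k\,\zeta/|\zeta|$, with $\zeta$ standard Gaussian in $\mathbb R^k$. Except with probability $2e^{-n}$, the factor $\sqrt k/|\zeta|$ lies between $b_\pm=1\pm C\sqrt{n/k}$. Since $R(bT)$ is nondecreasing in $b\ge0$, the sum $\sum_jR(T_j)$ then lies between the two sums $\sum_jR(b_\pm t\zeta_j)$.

By the bound on $TR'$, their means differ from $k\,\mathbb ER(t\zeta_1)$ by at most $Cs^4t^2\sqrt{nk}$. The two bounds on $R$ give
$$\mathbb E\,R(b_\pm t\zeta_1)^p\le p!\,C^p(s^4t^2)^2(s^2t^2)^{p-2}.$$
By Bernstein's inequality and Eq. (C2), except with total probability $6e^{-n}$,
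$$\Big|\sum_jR(T_j(v))-k\,\mathbb ER(t\zeta_1)\Big|\le C\big(s^4t^2\sqrt{nk}+s^2t^2n\big)\le C\beta tn .$$
Since $2^ne^{-n}\to0$, this holds for all $v$ with high probability.

The quadratic terms sum to a constant by Eq. (C1). The linear terms sum to $\beta\,y\cdot\bar Z\chi(x)/\sqrt k$. For each $x$, the vector $\varphi(x)=Z\chi(x)/\sqrt k$ is standard Gaussian, so with high probability $\max_x|\varphi(x)|\le C\sqrt n$. Using Eq. (C3), we conclude that, uniformly in $v$,
$$f(v)=\text{const}+\beta\,y\cdot\varphi(x)+O\big(\beta(t+A^{-1/2})n\big).\tag{C4}$$

*Step 3: The partition function.* The map $\varphi\mapsto\sum_i\psi(\beta\varphi_i)$ is $\beta\sqrt n$-Lipschitz. Gaussian concentration and a union bound over the $2^{n_x}$ addresses give, with high probability,
$$\log\big\langle e^{\beta y\cdot\varphi(x)}\big\rangle_u\le\max_x\sum_i\psi(\beta\varphi_i(x))\le n_y\,\mathbb E\psi(\beta\zeta_1)+2\beta\sqrt{nn_x}.\tag{C5}$$

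*Step 4: Coupling to the data.* So far, all events concern $Z$ alone. Draw the addresses $x^1,\dots,x^N$ uniformly and independently of $Z$. Let $X$ be the $N\times k$ matrix with rows $\chi(x^\nu)/\sqrt k$. Write $X=H^{1/2}U$, where $H=XX^T$ and $UU^T=I_N$. Define
$$y_i^\nu=\operatorname{sign}\,(UZ^T)_{\nu i}.$$
Given the addresses, $UZ^T$ has independent standard Gaussian entries. The patterns $(x^\nu,y^\nu)$ are therefore independent and uniform, and we may take them to be the dataset.

The diagonal entries of $H$ equal one. An entry above the diagonal depends only on the coordinatewise product of two addresses, so these entries are pairwise independent. They are bounded by one, and have second moment $1/k$ by orthogonality of the $\chi_j$. Hence $\|H-I\|_F^2$ has mean at most $N/A$ and variance at most $2N/A$. With high probability,
$$\|X-U\|_F^2=\|H^{1/2}-I\|_F^2\le\|H-I\|_F^2\le2N/A .$$

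Given the addresses, $\|(X-U)Z^T\|_F^2$ is a sum of $n_y$ independent terms, each with mean $\|X-U\|_F^2$ and variance at most $2\|X-U\|_F^4$. It is thus at most $4n_yN/A$ with high probability. By Cauchy–Schwarz and the law of large numbers,
$$\langle y\cdot\varphi(x)\rangle_q\ge\frac1N\sum_{\nu,i}\big|(UZ^T)_{\nu i}\big|-\frac{2n_y}{\sqrt A}=n_y\,\mathbb E|\zeta_1|-\frac{2n_y}{\sqrt A}-o(n).\tag{C6}$$

Combining Eqs. (C4)–(C6),
$$G\ge n_y\,\mathbb E\big[\beta|\zeta_1|-\psi(\beta\zeta_1)\big]-C\beta\big(\sqrt\delta+t+A^{-1/2}\big)n-o(n).$$
The expectation tends to $\log2$ as $\beta\to\infty$. Choosing the constants in the stated order gives the required gain. The existence of such a machine is a property of the dataset alone, so its probability does not depend on the coupling. ∎

### 3. Proof of Theorem 1

For part 1, note that $\alpha\le n^{32/21}=o(n^2)$. Apply Proposition C.2 with $\varepsilon/2$, and pad the machine with blank nodes. For small $c_\varepsilon$, it has $\mu D\le2\mu M\le\varepsilon n/2$. Every maximizer therefore has $G\ge S_\mu\ge n\log2-\varepsilon n$, which implies $\mathrm{KL}(q\|p)\le\varepsilon n$.

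For part 2, we have $L\le\mu^{-1/7}$, so the coefficient of $D$ in Eq. (B3) is at most $\mu/2$. Rearranging gives
$$G\le-S_\mu+CnL/\alpha\quad\text{on all of }\Theta_B.\tag{C7}$$
A maximizer has $S_\mu\ge0$, which proves the upper bound. It is $o(n)$ because $\alpha\ge L^8$. The machine of Proposition C.1 has $S_\mu\ge cn/\alpha-C\mu n\alpha^{-1/4}$, which proves the lower bound when $\mu\alpha^{3/4}$ is small enough.

For part 3, we have $N\mu^2\ge n\mu^{2/3}\ge n^{1/9}$. Hence the coefficient of $D$ in Eq. (B4) is at most $\mu/2$, and
$$G\le\mu D/2\le-S_\mu\quad\text{on all of }\Theta_B.\tag{C8}$$
A maximizer must have $D=0$. Lemma B.1 then gives $w_j=0$ for all $j$, and $D\ge\|a\|_1/2$ gives $a=0$. ∎

## Appendix D: Training Trajectories

### 1. Proof of Theorem 2

We use the Moreau envelope argument of Ref. [16]. Let
$$J=-S_\mu=\log\langle e^f\rangle_u+\mu M-(1+\mu)\langle f\rangle_q .$$
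The first two terms are convex, and the Hessian of $\langle f\rangle_q$ is at most $(n+1)I$. Thus $J+(n+1)|\theta|^2$ is convex.

Each step has the form $\theta\mapsto\theta-\eta_tg$, where $\mathbb Eg\in(1-P)\,\partial J(\theta)$ and every entry of $g$ is at most $2$ in magnitude. In particular, $|g|^2\le4d$ and the run stays in $\Theta_B$. The same bound on the entries of $\nabla G$ and $\partial D$ shows that $J$ is $4\sqrt d$-Lipschitz.

Define
$$J_\rho(\theta)=\min_{\theta'}\Big[J(\theta')+\frac{|\theta'-\theta|^2}{2\rho}\Big].$$
The Lipschitz bound gives $J-8d\rho\le J_\rho\le J$. At a minimizing $\theta'$, we have $J(\theta')-J(\theta)\le-|\theta'-\theta|^2/(2\rho)$. Therefore
$$\frac{\mathbb Eg\cdot(\theta'-\theta)}{1-P}\le J(\theta')-J(\theta)+(n+1)|\theta'-\theta|^2\le0 .$$
Using the same $\theta'$ as a trial point after the step,
$$\mathbb E\,J_\rho(\theta-\eta_tg)\le J_\rho(\theta)+2d\eta_t^2/\rho .$$
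Summing over the steps gives $\mathbb EJ(\theta_T)\le J(\theta_0)+10d\rho$. Equations (C7) and (C8) complete the proof. ∎

### 2. Proof of Theorem 3

At almost every time, each linear piece that attains the maximum in $M$ has the same time derivative as $M$. Hence $\dot G-\mu\dot D=|\dot\theta|^2\ge0$ almost everywhere.

Let $\bar D$ be the running maximum of $D$, and let $t^*$ be a time at which $D$ attains its maximum on $[0,t]$. The function $\bar D-D$ is nonnegative and vanishes at $0$ and at $t^*$. Since $\mu$ is nondecreasing, integration by parts gives
$$\int_0^{t^*}\mu\,\mathrm d\bar D\le\int_0^{t^*}\mu\,\mathrm dD\le G(t^*)-G(0)\le3n .$$
Here we used $G(0)\ge-2M(0)\ge-2n$. We also have $D(0)\le2n$.

In the first case of the theorem, it follows that $D(t)\le2n+3n/\mu(0)$. In the second, $M\ge D/2$ and the monotonicity of $\mu$ give $\mu\ge P_0\bar D/(2d)$, so $D(t)^2\le4n^2+12nd/P_0$. In both cases $D(t)\le Cn\Lambda$, and Eq. (B3) applies. ∎

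## Appendix E: Updates Without a Capacity Limit

**Proposition E.1.** *Suppose the patterns are distinct, $m\ge N$, $B\ge n^4$ and $0\le\mu\le1$. Every maximizer in $\Theta_B$ of $G-\mu D^{\rm marg}$, or of $G-\mu D^{\rm herd}$, has $\mathrm{KL}(q\|p)\le e^{-n}$.*

*Proof.* We use one node per pattern, as in Ref. [1]. Give node $\nu$ the field $\phi_\nu(v)=n(\xi^\nu\cdot v-n+1)$, and take $a=n\sum_\nu\xi^\nu$. The field equals $n$ at $\xi^\nu$ and is at most $-n$ elsewhere.

Up to a constant, $\max_h[-E(v,h)]=2\sum_\nu\max(\phi_\nu(v),0)$. This equals $2n$ on the dataset and zero off it, so $D^{\rm herd}=0$.

Next, $p(v)\propto\prod_\nu(1+e^{2\phi_\nu(v)})$. Up to a factor between $1$ and $\exp(Ne^{-2n})$, this weight is $1+e^{2n}$ on the dataset and $1$ off it. Therefore
$$D^{\rm marg}\le Ne^{-2n},\qquad\mathrm{KL}(q\|p)\le(N+2^n)e^{-2n}.$$
For either penalty $D'$, this machine has $\mathrm{KL}(q\|p)+\mu D'\le e^{-n}$. A maximizer does at least as well, and both penalties are nonnegative. ∎

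**Remark.** Under the original penalty, the same machine has $D=N\log2-o(1)$. Its joint and marginal modes are all data patterns and its fit is essentially exact, yet it scores below the blank machine as soon as $\alpha\ge2/\mu$.
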